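# Active prediction on the Ising chain in two rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a labeling is sampled from a known graphical model and has to be predicted from at most $B$ observed labels. Mahalanabis and Štefankovič proved that choosing the observations optimally is NP-hard in general. For the continuous ferromagnetic Ising chain of length $1\le L\le B+1$, they proved that the best error is $\Theta(L/B)$ without adaptivity and $\Theta((L/B)^2)$ with it. We give simpler proofs. The main step, the adaptive upper bound, needs only two rounds of evenly spaced queries and the second moment of a Poisson variable. It uses neither binary search nor a tail bound, and it improves the constant from 21 to 9.

## 1 Introduction

Consider a path whose nodes carry random binary labels, where neighbors usually agree. We may look at a few nodes and must then guess all the others. How much does it help to choose each node after seeing the earlier answers? Mahalanabis and Štefankovič [7] showed that, in the continuous limit of the Ising model, adaptivity squares the optimal error up to constant factors. We reprove this theorem (Propositions 2–4) and their hardness result (Proposition 1), keeping their numbering. No result of [7] is assumed.

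The simplification comes from asking less of the adaptive strategy. Short runs of labels hidden between queries already cost order $(L/B)^2$, so the visible label changes do not have to be located with exponential accuracy. One uniform grid inside another is enough. If the labeling changes $N$ times, the error in the refined region is $O(N^2/B^2)$ for *every* $N$, so we can take the expectation directly.

### 1.1 Related work

In [7] the adaptive strategy queries a grid and then runs a binary search in each cell with disagreeing endpoints. Its error is bounded by a Poisson series, which is split at a threshold of order $B/\ln(B/L)$ and estimated with a Chernoff bound. We know of no later proof. We keep the initial grid and the distinction between agreeing and disagreeing cells, and replace the rest. A bound quadratic in the number of disagreeing cells does appear in the high-probability result [7, Proposition 6], where it is applied after a tail estimate. The convexity arguments in Propositions 2 and 3 are those of [7]. So is the model used for Proposition 1, where we replace an exchange argument by one inequality.

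Sampling in two stages is an established idea. Castro, Willett and Nowak [2] use it for regression of piecewise constant functions, and Lan, Banerjee and Michailidis [6] use it to locate a single change point under noise. Krause and Guestrin [5] compute optimal observation plans on finite chains by dynamic programming, and prove hardness on polytrees for general reward functions. Node selection against adversarial labelings is studied in [1, 3, 4].

## 2 The model

A graphical model specifies the distribution of $\mathbf X=(X_1,\dots,X_n)$ as a normalized product of non-negative factors. A strategy $A$ with budget $B$ queries at most $B$ variables and outputs a prediction $\mathbf Y$. Its *average error* is the fraction of indices $i$ with $X_i\ne Y_i$. We write $\mathrm{err}_A$ for the expectation of this fraction.

A *non-adaptive* strategy fixes its queries in advance. An *adaptive* strategy is a decision tree. Reaching a given node of the tree is the event that certain fixed variables have certain values, so conditioning on it is the same as conditioning on those values. At a leaf it is optimal to give each variable its conditionally most likely label. Randomized strategies are mixtures of deterministic ones and cannot do better.

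**Proposition 1.** *Given a graphical model and a budget $B$, it is NP-hard to find a strategy of minimum expected average error, both in the adaptive and in the non-adaptive case.*

We prove this in Section 4.

## 3 Ising model in 1-d

The ferromagnetic Ising model on a path gives $\sigma\in\{-1,+1\}^n$ probability proportional to $\exp(\beta\sum_i\sigma_i\sigma_{i+1})$, where $\beta>0$. Thus $\sigma_1$ and the products $\sigma_i\sigma_{i+1}$ are independent, $\sigma_1$ is uniform, and each product has mean $\tanh\beta$.

Its continuous limit is the classical random telegraph process $(X_t)_{0\le t\le L}$. Here $X_0$ is a uniform sign, and the sign changes at the points of an independent Poisson process of rate 1. We call these points *flips*. The process is Markov, and

$$P(X_{t+x}\neq X_t)=\frac{1-e^{-2x}}2. \tag{1}$$

In particular, sampling it at spacing $-\frac12\ln\tanh\beta$ gives exactly the discrete model. An interval of length $x$ contains a flip with probability at most $x$, and disjoint intervals are independent. The total number $N$ of flips is Poisson with mean $L$, so

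$$\mathbf E[N^2]=L^2+L. \tag{2}$$

**Question 1.** *The labels $X_0$ and $X_L$ are free, and at most $B$ further points may be queried. The average error is the mispredicted length divided by $L$. How small can its expectation be?*

Let us check that this is the problem posed in [7, Question 3]. The queries divide $[0,L]$ into *gaps* of lengths $\ell_0,\dots,\ell_B$, where unused queries give gaps of length zero. An interval *agrees* if its endpoints have the same label, and *disagrees* otherwise.

Take a point at position $x$ in a gap of length $\ell$ with endpoint labels $a,b$, and put $u=e^{-2x}$ and $v=e^{-2(\ell-x)}$. By (1) and the Markov property, the conditional probability of label $s$ is proportional to $(1+asu)(1+bsv)$. The conditional mean of the label is therefore

$$\frac{au+bv}{1+abuv}=\begin{cases}a\cosh(\ell-2x)/\cosh\ell&\text{if }a=b,\\ a\sinh(\ell-2x)/\sinh\ell&\text{if }a\ne b.\end{cases} \tag{3}$$

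Hence it is optimal to copy the label of the nearer endpoint. The best guess for a sign with mean $\mu$ is wrong with probability $(1-|\mu|)/2$. Integrating, we find that the optimal expected average error given all the answers is

$$R=\frac1{2L}\sum_{i=0}^B(\ell_i-\tau_i),\qquad \tau_i=\begin{cases}\tanh\ell_i&\text{if gap $i$ agrees},\\ \tanh(\ell_i/2)&\text{otherwise.}\end{cases} \tag{4}$$

Equations (3) and (4) are the answer distribution and the objective of [7]. From now on let

$$h=\frac{L}{B+1}.$$

**Proposition 2.** *Evenly spaced queries are optimal among non-adaptive strategies. Their expected average error is*

$$\frac12\left(1-\frac{1-e^{-h}}h\right)=\frac h4+O(h^2).$$

**Proof:** By (1), copying the nearer endpoint of a fixed gap of length $\ell$ mispredicts an expected length of

$$2\int_0^{\ell/2}\frac{1-e^{-2x}}2\,dx=\frac{\ell-1+e^{-\ell}}2.$$

This is convex in $\ell$, so the sum over the gaps is smallest when they all have length $h$. Dividing that sum by $L$ gives the formula. ■

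**Proposition 3.** *Every adaptive strategy $A$ satisfies*

$$\mathrm{err}_A\ge\frac12\left(1-\frac{\tanh h}h\right)\ge\frac{\min\{h,1\}^2}9.$$

**Proof:** Whatever the answers are, concavity of $\tanh$ on $[0,\infty)$ gives $\sum\tau_i\le\sum\tanh\ell_i\le(B+1)\tanh h$. With (4) this proves the first inequality.

For the second, put $c=\min\{h,1\}$. By concavity and monotonicity, $\tanh(hs)\ge c\tanh s$ for $s\ge0$. Hence

$$1-\frac{\tanh h}h=\int_0^1\tanh^2(hs)\,ds\ge c^2(1-\tanh1)=\frac{2c^2}{e^2+1}\ge\frac{2c^2}9.\qquad ■$$

We now prove the matching upper bound. The bound in [7] is $21(L/B)^2$ for $L\ge1$.

**Proposition 4.** *For every $L>0$ and $B\ge0$ there is a strategy $A$ that makes its queries in two rounds and satisfies*

$$\mathrm{err}_A\le\frac{5L^2+4L}{(B+1)^2}.$$

*In particular, $\mathrm{err}_A\le9h^2$ when $L\ge1$.*

**Proof:** Let $m=\lfloor B/2\rfloor+1\ge(B+1)/2$. The two rounds are as follows.

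1. Use $m-1$ queries to cut $[0,L]$ into $m$ equal *cells*. Let $K$ be the number of disagreeing cells.
2. If $K>0$, cut each disagreeing cell into $\lceil m/K\rceil$ equal *pieces*.

The second round takes $K(\lceil m/K\rceil-1)<m$ queries, so the total is at most $2(m-1)\le B$. Predict each point by copying the nearest known label on its left. (The optimal prediction can only do better in expectation.)

*Disagreeing cells.* Each of them contains a flip, so $K\le N$ and every piece has length at most $NL/m^2$. Mistakes occur only in pieces that contain a flip, and there are at most $N$ such pieces. These cells therefore contribute at most $N^2/m^2$ to the average error.

*Agreeing cells.* Fix a point at position $x$ in its cell. If the cell agrees and the point is mispredicted, then the cell contains a flip on each side of the point. This has probability at most $x(L/m-x)\le L^2/(4m^2)$.

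Averaging the last bound over all points and using (2), we get

$$\mathrm{err}_A\le\frac{\mathbf E[N^2]+L^2/4}{m^2}\le\frac{5L^2+4L}{(B+1)^2}.\qquad ■$$

This completes the proof of the main theorem. For $1\le L\le B+1$, the optimal non-adaptive error is $\Theta(h)$, while the optimal adaptive error lies between $h^2/9$ and $9h^2$.

Counting flips also gives the two supplementary bounds of [7]. The first is the high-probability bound [7, Proposition 6]. We obtain it with 16 in place of 220 and with no condition on the budget.

**Proposition 5.** *Let $0<\delta<1$ and $M=\max\{L,\ln(1/\delta)\}$. With probability at least $1-\delta$, the queries of Proposition 4 give $R\le16M^2/(B+1)^2$.*

**Proof:** An agreeing gap has length $\ell\le L/m$, and $\ell-\tanh\ell\le\ell^3/3$. The disagreeing gaps are pieces containing a flip, so their total length is at most $N^2L/m^2$. Thus (4) gives

$$R\le\frac{L^2/6+N^2/2}{m^2}. \tag{5}$$

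Since $\mathbf E[e^N]=e^{(e-1)L}$, Markov's inequality shows that $N\le(e-1)L+\ln(1/\delta)\le eM$ with probability at least $1-\delta$. Finally, $4(1/6+e^2/2)<16$. ■

*Remark 1.* The same analysis covers the strategy of [7], which bisects each disagreeing cell $q=\lfloor(m-1)/K\rfloor$ times. Since $2^q\ge q+1\ge m/K$, it leaves $K$ disagreeing gaps of length at most $KL/m^2$ each. So it satisfies (5), and hence the error bounds of Propositions 4 and 5.

The second supplementary bound [7, Proposition 8] concerns short chains. We prove it without the induction used there. We also show that it is tight, which was left open in [7].

**Proposition 6.** *If $L\le1$, every adaptive strategy has expected average error at least $L/2^{B+5}+h^2/18$. Some strategy attains this bound up to an absolute constant factor.*

**Proof:** Condition on $X_0$ and on $N=1$. The flip is then at $\theta L$ with $\theta$ uniform in $[0,1]$. The labelings for $\theta$ and $\theta'$ differ on a fraction $|\theta-\theta'|$ of the interval. A fixed prediction therefore has average error at most $r$ with probability at most $2r$.

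The strategy has at most $2^B$ possible predictions, so its conditional expected error is at least

$$\int_0^{2^{-B-1}}(1-2^{B+1}r)\,dr=2^{-B-2}.$$

As $P(N=1)=Le^{-L}\ge L/4$, its expected error is at least $L/2^{B+4}$. Averaging this with Proposition 3 gives the lower bound.

For the upper bound, note that $\mathbf E[N^2\mathbf 1_{N\ne1}]\le2\mathbf E[N(N-1)]=2L^2$. The proof of Proposition 4, run with budget $b$, then shows that the event $N\ne1$ contributes at most $9L^2/(b+1)^2$ to the expected error. This remains true if pieces are subdivided further. There are two cases.

- Suppose $L\le(B+1)^{-2}$. If $X_0=X_L$, use Proposition 4. Otherwise spend all $B$ queries on binary search. Since $P(N\ge3)\le\mathbf E\binom N3=L^3/6\le h^2$, the expected error is at most $L2^{-B}+10h^2$.
- Suppose $L>(B+1)^{-2}$, that is, $L<(B+1)^4h^2$. Use Proposition 4 with budget $\lfloor B/2\rfloor$, and spend the remaining queries on binary search in one disagreeing piece, if there is one. The expected error is at most $36h^2+L2^{-B/2}$. This is $O(h^2)$ because $(B+1)^42^{-B/2}$ is bounded. ■

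## 4 Proof of Proposition 1

**Proof of Proposition 1:** We reduce from the NP-complete problem CLIQUE, which asks whether a simple graph $H$ has a clique on $B\ge1$ vertices. Form $G$ by adding a vertex $0$ adjacent to all vertices of $H$. Then $H$ has a $B$-clique if and only if $G$ has a $(B+1)$-clique.

Let $Z_0=0$, and let $Z_v$ for $v\in V(H)$ be independent uniform bits. The variables of the model are $X_{uv}=Z_u\oplus Z_v$, one for each of the $n$ edges of $G$. This is a graphical model with one factor for each edge $uv$ of $H$, namely the indicator of $X_{0u}\oplus X_{0v}\oplus X_{uv}=0$.

Consider a reachable leaf of a strategy, with set of queried edges $Q$, and look at the components of $(V(G),Q)$. An edge of $G$ inside a component has a known value, obtained by summing along a path in $Q$. An edge between two components is conditionally uniform. Indeed, one of the two components avoids $0$, and complementing $Z$ on it changes the edge's value while preserving all answers. The optimal error at the leaf is thus $(n-d)/(2n)$, where $d$ counts the edges of $G$ inside components.

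If the components have $r_i+1$ vertices, then $\sum r_i\le|Q|\le B$, and so

$$d\le\sum_i\frac{r_i(r_i+1)}2\le\frac{B(B+1)}2.$$

Equality throughout forces one component to induce a $(B+1)$-clique in $G$. Conversely, if $G$ has such a clique, then querying a spanning tree of it attains equality non-adaptively. In that case every optimal strategy, of either kind, attains equality at every reachable leaf.

We can therefore decide CLIQUE by running an optimal strategy on the all-zero sample and testing whether $d=B(B+1)/2$. ■

## 5 Conclusion

For $L\ge1$, the advantage of adaptivity on the Ising chain is obtained, up to a constant factor, by looking at the answers once before making the remaining queries (Propositions 3 and 4). The proof rests on two observations: a mistake in an agreeing cell needs two flips, and the mistakes in disagreeing cells are bounded by the square of the number of flips. It would be interesting to know whether a bounded number of rounds also suffices for Ising models on trees.
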